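# On the Regret of Competitive Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rows of a hidden binary $n\times m$ matrix are drawn independently from an unknown distribution and record which of $m$ books each of $n$ customers likes. Unsatisfied customers return in uniformly random order, each visit reveals one entry, and we must find a liked book for everyone. Uitto and Wattenhofer compare online algorithms for this task with a quasi-offline algorithm that knows the distribution. We study the regret, i.e., the number of additional queries. For large $n$ and $m\ge\ln^2 n$, we show that every online algorithm has worst-case regret $\Omega(nm\ln\ln n/\ln n)$, and hence quasi-competitive ratio $1+\Omega(\ln\ln n/\ln n)$. The regret bound is tight if also $m\le n^{1-\gamma}$ for a constant $\gamma>0$. For all $m\ge5$, we determine the optimal regret up to a factor polynomial in $m$. For fixed $m\ge 5$, it is $\Theta(n^{1-1/(m-1)})$.

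*Keywords:* Recommendation, Online Learning, Lower Bounds, Min Sum Set Cover

## 1. Introduction

One expects a large population to make learning cheap. A few users are studied closely, everybody else profits from what was learned, and the price of the initial ignorance is spread thin. In this paper, we show that this expectation can fail badly when all users are served at the same time.

We work in the bookstore model of Uitto and Wattenhofer [14]. A store has $m$ books and $n$ customers, whose tastes are drawn independently from a distribution $D$. In every round, a random unsatisfied customer comes in, is shown one book, and says whether she likes it. The store has to find a liked book for every customer. An online algorithm does not know $D$. It is measured against the *quasi-offline* algorithm, which knows $D$ but not the individual tastes. For $m\in\mathcal O(n)$, Uitto and Wattenhofer achieve a ratio of $\mathcal O(\sqrt n\log^2 n)$ between the two costs, and for $m=n$ they prove a lower bound of $\Omega(\sqrt n)$.

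Their lower bound comes from customers whose only book is liked by hardly anyone else. Searching once for each such book takes at most $m^2$ queries in total, however large $n$ is. This leaves room for a strong improvement in a store with many more customers than books. Could an online algorithm then match the quasi-offline cost up to a small additive term, such as $\mathrm{poly}(m)\cdot n^{0.99}$?

**Definition 1 (Regret).** *Let $c(A,D)$ be the expected number of queries of algorithm $A$ on distribution $D$, and let $OPT_q$ be the optimal quasi-offline algorithm. The regret of $A$ and the optimal regret are*
$$R(A,D)=c(A,D)-c(OPT_q,D),\qquad R(n,m)=\inf_A\sup_D R(A,D).$$

The *quasi-competitive ratio* of $A$ is $\sup_D c(A,D)/c(OPT_q,D)$. The definition in [14] also allows an additive constant, which affects none of our conclusions.

Trying the books in a fixed order gives $R(n,m)\le nm$. Our main result is that this trivial bound is almost the truth. For every constant $\gamma\in(0,1)$,
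$$R(n,m)\in\Theta\!\left(nm\,\frac{\ln\ln n}{\ln n}\right)\qquad\text{if }\ \ln^2n\le m\le n^{1-\gamma}.$$
The lower bound holds for all $m\ge\ln^2n$, even if the algorithm is told that $D$ is one of two given distributions. For large $n$ and that many books, a ratio of $1+\varepsilon$ therefore requires $n\ge(1/\varepsilon)^{\Omega(1/\varepsilon)}$.

The cause is the arrival order. If $m\le n$ and the algorithm may choose its next customer, regret $\mathcal O(m^{4/3}n^{2/3})$ is easy to achieve. With random arrivals, nobody can be studied closely until many others have already been given recommendations.

We also treat smaller stores. For all $m\ge5$ and $n\ge2$, we show that $m^{-5}\Phi\le R(n,m)\le m^{18}\Phi$, where
$$\Phi=\max_{1\le d\le m-1}\beta_d\,n^{1-1/d},\qquad \beta_d=\prod_{i=1}^d\sqrt{\frac{m-i}{m+i}}. \tag{1}$$
For fixed $m\ge5$, the optimal regret is thus $\Theta(n^{1-1/(m-1)})$, so every additional book changes the exponent.

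## 2. Related Work

The model and the benchmark are due to Uitto and Wattenhofer [14], who relate the quasi-offline problem to Min Sum Set Cover (**mssc**) [4]. They later showed that knowing the matrix up to a permutation of its rows helps by only a constant factor over the **mssc** solution [13]. Earlier, Awerbuch, Patt-Shamir, Peleg, and Tuttle [1] learned the preferences of a committee and used them to serve everybody else. Our algorithms also use committees. The difference is that we allow no constant-factor loss, so the time spent waiting for the committee matters.

Online learning of **mssc** has been studied by Streeter and Golovin [11] and by Gergatsouli and Tzamos [5], among others. With partial feedback, the latter obtain in polynomial time a constant-factor approximation plus an additive term of $\mathrm{poly}(m)\cdot n^{2/3}$, in our notation. In these models, one search is completed before the next begins. Our lower bounds concern interleaved searches and allow unlimited computation.

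The closest work in technique is on lossy population recovery, where a distribution on binary strings is estimated from samples with randomly erased coordinates [3, 8]. Polyanskiy, Suresh, and Wu [10] and De, O'Donnell, and Servedio [2] gave sharp bounds for this problem. We borrow from them the idea of building two similar-looking distributions from an analytic function that is very small near $1$. Our function has to meet further requirements: the dimension may be only $\Theta(\ln^2n)$, the expected number of ones must be close to one, and the two search costs must differ. We then have to turn a hard estimation problem into a loss for a constant fraction of the customers. The estimator in our matching upper bound is not new. It is the smoothed estimator of Orlitsky, Suresh, and Wu [9], applied to population recovery in [10, Section 5].

The numbers $\beta_d$ measure how well low-order intersections determine a union. This is the approximate inclusion-exclusion problem of Linial and Nisan [7] and Kahn, Linial, and Samorodnitsky [6]. In our setting, the available order grows with time, and (1) balances the accuracy of each order against the wait for it.

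## 3. Model

Let $B$ be the set of $m$ books and $D$ a distribution on the non-empty subsets of $B$. Each of the $n$ labeled customers $u$ likes the books of a hidden set $X_u$, drawn independently from $D$. Initially, the set $U$ of unsatisfied customers contains everybody. A round has three steps:

1. A uniformly random customer $u\in U$ visits the store.
2. The algorithm picks a book $b$ and learns whether $b\in X_u$.
3. If so, the algorithm may remove $u$ from $U$.

The cost is the expected number of rounds until $U$ is empty. Algorithms know $n$ and $m$, may be randomized, and compute for free. We allow real probabilities in $D$. Restricting them to rationals, as in [14], does not change $R(n,m)$, since costs are continuous in $D$ on a fixed support. We write $\ell=\ln n$ throughout.

It is convenient to measure time continuously. Give every customer an independent Poisson clock of rate $1$, and let her visit whenever it rings while she is in $U$. The next visitor is then uniform in $U$ and independent of the waiting time, which is exponential with rate $|U|$. An algorithm can generate these waiting times itself, so the two descriptions are equivalent.

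**Definition 2.** *For $S\subseteq B$, let $q(S)=\mathbb P_{X\sim D}(X\cap S=\emptyset)$. For an order $\pi$ of $B$, let $\pi[j]$ be the set of its first $j$ books. The expected position of the first liked book in $\pi$ is*
$$c_D(\pi)=\sum_{j=0}^{m-1}q(\pi[j]),$$
*and we put $\mathcal E(D)=\min_\pi c_D(\pi)$.*

## 4. The Quasi-offline Algorithm

The optimal quasi-offline algorithm leads every customer through a best order, at total cost $n\mathcal E(D)$. This was observed in [14] and also follows from Lemma 5 below. In this section, we collect the tools for comparing an online algorithm with it. We first note that estimating $q$ is enough to find a good order.

**Observation 3.** *Suppose that $|\hat q(S)-q(S)|\le\varepsilon$ for all $S\subsetneq B$. Then an order $\hat\pi$ that minimizes $\sum_{j<m}\hat q(\pi[j])$ satisfies $c_D(\hat\pi)\le\mathcal E(D)+2m\varepsilon$.*

*Proof.* The cost of every order is estimated to within $m\varepsilon$. □

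**Observation 4.** *If $m\le n$ and the algorithm may choose the customer in every round, it can achieve regret $\mathcal O(m^{4/3}n^{2/3})$.*

*Proof.* Read $N=\lceil n^{2/3}m^{1/3}\rceil$ rows completely and let $\hat q$ be the empirical frequencies. By Hoeffding's inequality and a union bound over $2^m$ sets, the largest error has expectation $\mathcal O(\sqrt{m/N})$. Serving everybody else by $\hat\pi$ gives regret $\mathcal O(Nm+nm\sqrt{m/N})$. □

Next, we show that an arbitrary algorithm also assigns an order to each customer. Fix a customer $u$. Her *shadow execution* uses the same clocks, coins, and other rows as the real execution, but $u$ rejects every book. If this leads to a history on which the algorithm is undefined, we extend the algorithm arbitrarily.

We build an order $\pi_u$ during the first $m$ visits of $u$ in the shadow execution. At each visit, we append the recommended book if it is not yet listed, and otherwise the lowest-numbered unlisted book.

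**Lemma 5.** *Every algorithm $A$ satisfies $c(A,D)\ge\sum_u\mathbb E[c_D(\pi_u)]$.*

*Proof.* The real and shadow executions agree until $u$ is first shown a book she likes. For $j\le m$, the set $\pi_u[j]$ contains her first $j$ recommendations in the shadow execution. Her number of real visits is therefore at least the position of her first liked book in $\pi_u$. Finally, $\pi_u$ is independent of $X_u$. □

Our lower bounds use Le Cam's two-point method. The books will be partitioned into *shelves*, and both distributions will be invariant under permutations within each shelf. We call such distributions *shelf-symmetric*. The *$j$-view* of a row consists of its entries for the first $j$ books of every shelf, or for the whole shelf if it has fewer books.

**Lemma 6.** *Let $D_0,D_1$ be shelf-symmetric for the same shelves, and let $\delta_j$ be the total variation distance between their $j$-views. Let $Z$ be Poisson with mean $t$, let $1\le s\le m$, and let $\kappa\ge0$. Suppose that*

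*(a) $n\,\mathbb E[\delta_Z]\le1/2$, and*

*(b) for every sequence of $s$ distinct books, there is an $i\in\{0,1\}$ such that all orders $\pi$ starting with this sequence have $c_{D_i}(\pi)\ge\mathcal E(D_i)+\kappa$.*

*Then every online algorithm $A$ satisfies $\max_iR(A,D_i)\ge n\kappa\,\mathbb P(Z\ge s)/4$.*

*Proof.* Fix $u$ and condition on her clock, assuming that it rings at least $s$ times by time $t$. The first $s$ books of $\pi_u$ are then determined by the shadow execution up to time $t$.

For $v\ne u$, let $Z_v$ be the number of rings of her clock by time $t$. We can simulate the shadow execution from the clocks, the coins, and the $Z_v$-views. When $v$ is shown her $j$-th distinct book of a shelf, we answer with the $j$-th entry of that shelf in her view, and we answer repeated queries consistently. Given the clocks and coins, the probability of a transcript is a product over the customers. By shelf symmetry, each factor is the same in the simulation as in the shadow execution.

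Hence the distributions of the first $s$ books of $\pi_u$ under $D_0$ and $D_1$ are at total variation distance at most $\sum_{v\ne u}\mathbb E[\delta_{Z_v}]\le1/2$. Let $F$ be the event that (b) holds for these books with $i=0$. Then $\mathbb P_0(F)+\mathbb P_1(\overline F)\ge1/2$. Since $c_{D_i}(\pi)\ge\mathcal E(D_i)$ for all $\pi$, removing the conditioning gives
$$\sum_{i=0}^1\mathbb E_i\big[c_{D_i}(\pi_u)-\mathcal E(D_i)\big]\ge\frac\kappa2\,\mathbb P(Z\ge s).$$
We sum over $u$ and apply Lemma 5. □

## 5. Online Algorithms

We begin with the bound that is sharp for few books. Its hard instance is the simpler one, because only the first recommendation to each customer matters.

### 5.1. Stores with Few Books

For fixed $d$, it takes time of order $n^{-1/d}$ until some customer has made $d$ visits. By then, about $n^{1-1/d}$ customers have received their first book, although the right choice may depend on correlations among $d$ books.

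To separate the correlations by order, we use the discrete Chebyshev polynomials [12, Section 2.8]. With $\Delta$ denoting the forward difference, they are
$$P_d(x)=d!\,\Delta^d\left[\binom xd\binom{x-m}d\right],\qquad 0\le d\le m-1.$$
The polynomial $P_d$ has degree $d$. These polynomials are orthogonal on $\{0,\dots,m-1\}$, and
$$\sum_{x=0}^{m-1}P_d(x)^2=\frac m{2d+1}\prod_{i=1}^d(m^2-i^2).$$
At $x=0$ and at $x=-1$, only one term of the $d$-th difference is non-zero. This gives $|P_d(0)|=\prod_{i=1}^d(m-i)$ and $|P_d(-1)|=\prod_{i=1}^d(m+i)$. Let $p_d$ be the orthonormal multiple of $P_d$ with $p_d(-1)>0$. Then $|p_d|\le1$ on $\{0,\dots,m-1\}$, and
$$|p_d(0)|=\beta_d\sqrt{\frac{2d+1}m},\qquad p_d(-1)=\frac1{\beta_d}\sqrt{\frac{2d+1}m}. \tag{2}$$

**Theorem 7.** *For $m\ge5$ and $n\ge2$, we have $R(n,m)\le m^{18}\Phi$.*

*Proof.* Put $t_0=\Phi/n$. If $t_0>1/2$, then $R(n,m)\le nm\le2m\Phi$, so assume $t_0\le1/2$.

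*The algorithm.* A customer whose first visit occurs by time $t_0$ becomes a *reader*. She is shown all books in an independent, uniformly random order. On her next visit, she is shown a liked book and removed. Every other customer is assigned an order at her first visit and follows it until she likes a book. If that visit occurs at a time $t<2t_0$, the order is arbitrary. Otherwise it is the order $\hat\pi$ of Observation 3, computed from the following estimates at time $\min\{t,1\}$.

Let $y_T=\mathbb P(T\subseteq X)$. For $t\in[2t_0,1]$, let $\omega_i(t)$ be the probability that a clock has its first ring by time $t_0$ and its $i$-th ring by time $t$. For $|T|=i\ge1$, let $W_T(t)$ count the readers who have made at least $i$ visits by time $t$, whose first $i$ books form $T$, and who liked all of them. Set
$$\hat y_T=\binom mi\frac{W_T(t)}{(n-1)\,\omega_i(t)},\qquad \hat y_\emptyset=1.$$

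On $\{0,\dots,m-1\}$, the indicator of $x=0$ equals $\sum_dp_d(0)p_d(x)$. For $S\subsetneq B$, Newton's interpolation formula therefore gives
$$q(S)=\sum_{d=0}^{m-1}p_d(0)\,a_d(S),\qquad a_d(S)=\mathbb E\big[p_d(|X\cap S|)\big]=\sum_{T\subseteq S,\ |T|\le d}\Delta^{|T|}p_d(0)\,y_T .$$
Here $|a_d(S)|\le1$ and $|\Delta^ip_d(0)|\le2^i$. We obtain $\hat a_d(S)$ by substituting $\hat y_T$ for $y_T$ and clipping to $[-1,1]$. We put $\hat q(S)=\sum_dp_d(0)\hat a_d(S)$. The term for $d=0$ is exact.

*The error.* Condition on the clock of a customer $u$ who is not a reader. Then $W_T(t)$ is independent of $X_u$ and binomial with parameters $n-1$ and $\omega_i(t)y_T/\binom mi$. Thus $\hat y_T$ is unbiased, with variance at most $m^i/((n-1)\omega_i(t))$. For $i\le d$, the event of exactly one ring in $[0,t_0]$ and exactly $d-1$ rings in $(t_0,t]$ shows that
$$\omega_i(t)\ge\omega_d(t)\ge e^{-t}\,t_0\,\frac{(t-t_0)^{d-1}}{(d-1)!}\ge\frac{t_0}e\Big(\frac t{2m}\Big)^{d-1}.$$
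There are at most $m^d$ non-empty sets of at most $d$ books. For $d\ge1$, the error $\varepsilon_d(t)=\mathbb E\max_S|\hat a_d(S)-a_d(S)|$ hence satisfies
$$\varepsilon_d(t)\le\frac{2^dm^{3d/2}}{\sqrt{(n-1)\,\omega_d(t)}}\le\frac{m^{3d}}{\sqrt{\Phi\,t^{d-1}}}.$$
As $t\le1$, the last bound remains valid with $d'=\max\{d,4\}\le m-1$ in place of $d$.

Every factor of the product in (1) is at least $1/m$. Therefore $\Phi\ge m^{-d'}n^{(d'-1)/d'}$ and $\beta_d\le m^3\beta_{d'}$. With $\tau_d=m^{10}n^{-1/d'}$, we get $\varepsilon_d(t)\le(\tau_d/t)^{(d'-1)/2}$. Clipping ensures $\varepsilon_d(t)\le2$, so
$$\varepsilon_d(t)\le2\min\{1,(\tau_d/t)^{3/2}\}.$$
The right-hand side is non-increasing and has integral $6\tau_d$ over $(0,\infty)$. Its value at $t=1$ is thus also at most $6\tau_d$. It follows that
$$\int_{2t_0}^\infty e^{-t}\,\varepsilon_d(\min\{t,1\})\,dt\le12\tau_d .$$

*The regret.* In expectation, at most $2\Phi$ customers first visit before time $2t_0$, and each contributes at most $m$ to the regret. For the others, we use Observation 3 together with $|p_d(0)|\le\sqrt2\beta_d$ and $n\beta_d\tau_d\le m^{13}\Phi$. The regret is at most
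$$2m\Phi+2mn\sum_{d=1}^{m-1}\sqrt2\,\beta_d\cdot12\tau_d\le36m^{15}\Phi\le m^{18}\Phi.$$
□

For the lower bound, we construct a book that belongs either at the very beginning or at the very end of the order. Deciding which requires a customer who has made $d$ visits.

**Theorem 8.** *For $m\ge5$ and $n\ge2$, we have $R(n,m)\ge m^{-5}\Phi$.*

*Proof.* Fix $1\le d\le m-1$ and put $K=m-1$. One shelf holds a single book $b_0$, and the other holds $K$ ordinary books.

Let $\nu_+$ and $\nu_-$ be the positive and negative parts of $p_d$ on $\{0,\dots,K\}$, normalized to probability distributions. Since $\sum_xp_d(x)=0$ and $\sum_x|p_d(x)|\le\sqrt m$, we have $\nu_+-\nu_-=\lambda p_d$ with $\lambda\ge2/\sqrt m$.

Draw $N\sim\nu_\pm$ and a uniformly random set of $N$ ordinary books. Let $f_\pm(j)$ be the probability that this set avoids $j$ given ordinary books, and put
$$F_\pm=\sum_{j=1}^Kf_\pm(j)=\mathbb E_{\nu_\pm}\Big[\frac m{N+1}\Big]-1 .$$
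The polynomial $(p_d(x)-p_d(-1))/(x+1)$ has degree $d-1$ and is therefore orthogonal to $p_d$. With (2), this yields
$$F_+-F_-=m\lambda\sum_{x=0}^K\frac{p_d(x)}{x+1}=\frac{m\lambda}{p_d(-1)}\sum_{x=0}^K\frac{p_d(x)^2}{x+1}\ge\frac{\lambda}{p_d(-1)}\ge\frac{2\beta_d}{\sqrt{2d+1}}.$$

Let $\eta=1/(1+(F_++F_-)/2)$, so that $1/m\le\eta\le1$. We define $D_\pm$ as follows. With probability $1-\eta$, a customer likes just one uniformly random ordinary book. With probability $\eta$, she likes $b_0$ and a uniformly random set of $N\sim\nu_\pm$ ordinary books.

The cost of an order depends only on the position $i$ of $b_0$, and we denote it by $V_\pm(i)$. Moving $b_0$ from position $i$ to $i+1$ changes only the prefix of length $i$, so
$$V_\pm(i+1)-V_\pm(i)=\eta f_\pm(i)-\frac{1-\eta}K .$$
Hence $V_\pm$ is concave. Summing gives $V_\pm(m)-V_\pm(1)=\pm\Gamma$, where $\Gamma=\eta(F_+-F_-)/2$.

Under $D_-$, starting with $b_0$ loses at least $\Gamma$. Under $D_+$, concavity shows that starting with any other book loses at least $\Gamma/m$. Condition (b) of Lemma 6 thus holds with $s=1$ and $\kappa=\Gamma/m\ge\beta_d/m^3$.

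Given $N$, the probability of any pattern of answers on $j$ ordinary books is a polynomial in $N$ of degree $j$. Therefore $\delta_j=0$ for $j<d$. For $t=(2n)^{-1/d}$, we have $\mathbb P(Z\ge d)\le t^d=1/(2n)$, which proves (a). Moreover, $\mathbb P(Z\ge1)\ge t/2\ge n^{-1/d}/4$. Lemma 6 gives
$$R(n,m)\ge\frac{\beta_d\,n^{1-1/d}}{16m^3},$$
and we maximize over $d$. □

**Corollary 9.** *For fixed $m\ge5$, the optimal regret is $\Theta(n^{1-1/(m-1)})$ and the optimal quasi-competitive ratio is $1+\Theta(n^{-1/(m-1)})$. For $5\le m\in o(\ell^2/\ln^3\ell)$,*
$$R(n,m)\le n\exp\Big(-\big(\tfrac32+o(1)\big)(\ell^2/m)^{1/3}\Big),$$
*with equality if also $m\in\omega(\sqrt\ell)$.*

*Proof.* For fixed $m$, the term $d=m-1$ dominates in (1), and $1\le\mathcal E(D)\le m$.

In general, $-\ln\beta_d=\sum_{i\le d}\operatorname{artanh}(i/m)\ge d^2/(2m)$, and
$$\frac{d^2}{2m}+\frac\ell d\ge\frac32\Big(\frac{\ell^2}m\Big)^{1/3}.$$
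If $m\in\omega(\sqrt\ell)$, then $d=\lceil(m\ell)^{1/3}\rceil\in o(m)$ makes both inequalities asymptotically tight. The powers of $m$ in Theorems 7 and 8 are absorbed, because $\ln m\in o((\ell^2/m)^{1/3})$ in the stated range. □

### 5.2. Stores with Many Books

For $m\ge\ell^2$, a factor polynomial in $m$ is too coarse. We first show that it suffices to wait until a committee has seen an $\mathcal O(\ln\ell/\ell)$ fraction of the books.

**Theorem 10.** *Fix $\gamma\in(0,1)$. If $\ell^2\le m\le n^{1-\gamma}$, then $R(n,m)\in\mathcal O(nm\ln\ell/\ell)$.*

*Proof.* Put $\mu=2\ln\ell$ and $\xi=4\mu/(\gamma\ell)$, and let $n$ be so large that $\xi\le1/2$. Let $\Lambda$ be Poisson with mean $\mu$. Following [9, 10], define
$$\varphi(y)=\Big(-\frac{1-\xi}\xi\Big)^y\,\mathbb P(\Lambda\ge y).$$
Then $\varphi(0)=1$ and $|\varphi(y)|\le\mathbb E[\xi^{-\Lambda}]\le e^{\mu/\xi}=n^{\gamma/4}$. For $j\ge1$,
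$$\mathbb E\big[\varphi(\mathrm{Bin}(j,\xi))\big]=(1-\xi)^j\,\mathbb E\sum_{y\le\Lambda}(-1)^y\binom jy=(1-\xi)^j\,\mathbb E\Big[(-1)^\Lambda\binom{j-1}\Lambda\Big].$$
The last expectation is $e^{-\mu}L_{j-1}(\mu)$, where $L_i(x)=\sum_y\binom iy(-x)^y/y!$ is the Laguerre polynomial. It is known that $|L_i(x)|\le e^{x/2}$ for $x\ge0$ [12, Section 7.21]. The displayed quantity thus has absolute value at most $e^{-\mu/2}=1/\ell$.

The algorithm fixes a committee of $N=\lceil n/\ell\rceil$ customers. For each member $v$, it draws a set $Q_v$ that contains every book independently with probability $\xi$. During the first $n\lceil4\xi m\rceil$ rounds, nobody is removed and each member $v$ is shown the books of $Q_v$. All other queries in these rounds are arbitrary, and their answers are ignored. The algorithm then computes
$$\hat q(S)=\frac1N\sum_v\varphi(|X_v\cap Q_v\cap S|)$$
and leads everybody through the order $\hat\pi$ of Observation 3. If some member has not finished $Q_v$, it uses a fixed order instead.

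We have $\xi m\ge8\ell\ln\ell$. By Chernoff bounds, with probability $1-o(1/n)$ every member has $|Q_v|\le2\xi m$ and makes at least $2\xi m$ visits in the first stage. Each $\hat q(S)$ has bias at most $1/\ell$. By Hoeffding's inequality, the probability that some $\hat q(S)$ is more than $1/\ell$ away from its mean is at most
$$2^{m+1}\exp\Big(-\frac N{2\ell^2n^{\gamma/2}}\Big)\in o(1/n).$$
Outside these failure events, $c_D(\hat\pi)\le\mathcal E(D)+4m/\ell$. The order used is independent of the rows outside the committee. The regret is therefore at most $n\lceil4\xi m\rceil+Nm+4nm/\ell+o(m)$. □

The rest of the section shows that no algorithm can avoid a loss of this order. We use two shelves of $K$ books each. A *profile* is a distribution $\nu$ on $\{1,\dots,K\}$. On a shelf with profile $\nu$, a customer likes a uniformly random set of $N\sim\nu$ books, independently of the other shelf. Searching this shelf alone has expected cost
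$$e(\nu)=(K+1)\,\mathbb E_\nu\Big[\frac1{N+1}\Big].$$
If most customers like only one book per shelf, each rejection makes the rest of that shelf more promising. It is then best to stay with one shelf, and starting on the wrong one is costly. The next lemma makes this precise, by a charging argument in the spirit of Weber's proof of the Gittins index theorem [15].

**Lemma 11.** *Let $K\ge8$, and let shelves $0$ and $1$ have profiles $\nu_0$ and $\nu_1$ of mean at most $1.1$, with $\Gamma=e(\nu_1)-e(\nu_0)\ge0$. Then $\mathcal E(D)=e(\nu_0)\ge(K+1)/2.1$. If $s\le K/4$ and at least $s/2$ of the first $s$ books of $\pi$ lie on shelf $1$, then*
$$c_D(\pi)\ge\mathcal E(D)+\tfrac12\min\{s/20,\Gamma\}.$$

*Proof.* Write $e_i=e(\nu_i)$. Jensen's inequality and $N\ge1$ give $(K+1)/2.1\le e_0\le(K+1)/2$. Fix any order $\pi$, and let $T_i$ be the rank of the first liked book within shelf $i$, in the order induced by $\pi$. For $0\le j\le K$, define
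$$h_i(j)=\mathbb E[\min\{T_i,j\}]-e_0\,\mathbb P(T_i\le j).$$

If $j\le K/4$, a union bound gives $\mathbb P(T_i\le j)\le1.1j/K\le0.275$. Hence
$$h_i(j)\ge0.725j-0.55(1+1/K)j\ge j/10 .$$

If $j>K/4$, we write
$$h_i(j)=e_i-e_0+e_0\,\mathbb P(T_i>j)-\mathbb E[(T_i-j)^+].$$
Given $T_i>j$, the remaining $K-j$ books are exchangeable and at least one is liked. The expected remaining search length is thus at most $(K-j+1)/2\le(K+1)/2.1\le e_0$, and so $h_i(j)\ge e_i-e_0$. Together, the two cases show that $h_0(j)\ge0$ and $h_1(j)\ge\min\{j/10,\Gamma\}$ for all $j$.

Let $J_i$ be the number of books of shelf $i$ that precede, in $\pi$, the first liked book of the other shelf. It is a function of $T_{1-i}$ and hence independent of $T_i$. The first liked book of $\pi$ is at position $\min\{T_0,J_0\}+\min\{T_1,J_1\}$, and exactly one of the events $T_0\le J_0$ and $T_1\le J_1$ occurs. Therefore
$$c_D(\pi)-e_0=\mathbb E[h_0(J_0)]+\mathbb E[h_1(J_1)]\ge0 .$$
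Listing shelf $0$ first costs exactly $e_0$, so $\mathcal E(D)=e_0$. Finally, $T_0>s$ holds with probability at least $1-1.1s/K\ge1/2$. For an order as in the statement, this event implies $J_1\ge s/2$. □

It remains to find two profiles whose search costs differ, but which look alike to customers who have seen only a small part of the shelf. For the rest of the paper, let
$$k=\lceil\ell\rceil,\qquad\sigma=\frac{\ln\ell}{8k},\qquad\theta=\frac\sigma{16}.$$
The letters $c$ and $C$ denote positive absolute constants that may change from line to line. All $o(\cdot)$ terms are uniform in $K$.

**Lemma 12.** *For sufficiently large $n$ and all $K\ge\ell^2/3$, there are profiles $\nu_0,\nu_1$ of mean at most $1.1$ such that*

*(i) $e(\nu_1)-e(\nu_0)\ge cK/\sqrt\ell$, and*

*(ii) on any set of at most $\theta K$ books of the shelf, the distributions of the answers under $\nu_0$ and $\nu_1$ are at total variation distance $o(1/n)$.*

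*Proof.* We may assume $\sigma\le1/2$. Put $\rho=1-\sigma$ and
$$w(z)=\frac{1-z}{1-\rho z},\qquad G(z)=z(1-z)^4\,w(z)^k=\sum_{j\ge1}g_jz^j .$$
The difference $\nu_1-\nu_0$ will be a scaled and truncated copy of the sequence $(g_j)$.

*The size of $G$.* Let $r=\rho^{-1/2}$, so that $1+\sigma/2\le r\le e^\sigma$. The pole of $w$ lies outside the disc $|z|\le r$, and on its boundary $|1-\rho z|^2=\rho|1-z|^2$. By the maximum principle, $|w|\le r$ on this disc. Since $e^{\sigma k}=\ell^{1/8}$, the function $G$ and all functions
$$H_{p,i}=(1-z)^pw^i,\qquad 0\le p\le4,\quad 0\le i\le k+2,$$
are bounded there by $C\ell^{1/8}$.

From $w'=-\sigma w^2/(1-z)^2$, we get
$$H_{p,i}'=-p\,H_{p-1,i}-\sigma i\,H_{p-2,i+1}\qquad(p\ge2).$$
Applying this twice to $G=zH_{4,k}$ shows that $|G''|\le C\ell^{1/8}\ln^2\ell\le C\ell^{1/4}$ on the unit circle. As $g_1=1$, the Cauchy–Schwarz inequality and Parseval's identity give
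$$\sum_{j\ge1}j|g_j|\le1+\Big(\sum_{j\ge2}\frac1{(j-1)^2}\Big)^{1/2}\Big(\sum_{j\ge2}j^2(j-1)^2g_j^2\Big)^{1/2}\le C\ell^{1/4}. \tag{3}$$

On $[0,1]$ we have $G\ge0$, and on $[0,1/2]$ we have $w(z)=1-\sigma z/(1-\rho z)\ge1-\sigma\ge e^{-2\sigma}$. Thus
$$\sum_{j\ge1}\frac{g_j}{j+1}=\int_0^1G(z)\,dz\ge c\,e^{-2\sigma k}=c\,\ell^{-1/4}. \tag{4}$$

*The behavior near $1$.* For a function $F(z)=\sum_iF_i\,(z-1)^i$, define the norm $\|F\|=\sum_i|F_i|(2\theta)^i$. Note that $\|z^j\|=(1+2\theta)^j$. The function $G$ vanishes to order at least $k$ at $1$. Cauchy's estimate on the circle $|z-1|=\sigma/2$ therefore gives
$$\|G\|\le C\ell^{1/8}\sum_{i\ge k}\Big(\frac{4\theta}\sigma\Big)^i\le C\ell^{1/8}4^{-\ell}\in o(1/n).$$

*Truncation.* Cauchy's estimate on $|z|=r$ gives $|g_j|\le C\ell^{1/8}r^{-j}$. Moreover, $(1+2\theta)/r\le e^{-\sigma/4}$, and $\sigma K\ge\ell\ln\ell/25$ for large $n$. Hence
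$$\sum_{j>K}|g_j|(1+2\theta)^j\le C\ell^{1/8}\sigma^{-1}e^{-\sigma K/4}\in o(1/n). \tag{5}$$
Define $\tilde G(z)=\sum_{j=1}^K\tilde g_jz^j$ by $\tilde g_1=g_1+\sum_{j>K}g_j$ and $\tilde g_j=g_j$ for $2\le j\le K$. Then $\sum_j\tilde g_j=G(1)=0$ and $\sum_jj|\tilde g_j|\le\sum_jj|g_j|$. By (5), the sum in (4) changes by $o(1/n)$, and $\|\tilde G\|\in o(1/n)$.

*The profiles.* By (3), we can choose $\lambda=c\ell^{-1/4}\le1$ with $\lambda\sum_jj|\tilde g_j|\le0.1$. Let $\nu_1$ put mass $\lambda\max\{\tilde g_j,0\}$ on each $j$, and let $\nu_0$ put mass $\lambda\max\{-\tilde g_j,0\}$ on each $j$. The two total masses are equal, and we add the missing mass to $j=1$ in both cases. Both means are at most $1.1$, and $\nu_1-\nu_0=\lambda\tilde g$. Claim (i) now follows from (4).

For (ii), fix $x\le\theta K$ books and let $Y$ be the number of liked books among them. Given $Y$, the pattern of answers is uniform under both profiles, so it suffices to compare the distributions of $Y$. Their generating functions are
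$$\mathbb E[y^Y]=\sum_{i=0}^x(y-1)^i\,\mathbb E\binom Yi=\sum_{i=0}^x(y-1)^i\,\frac{\binom xi}{\binom Ki}\,\mathbb E\binom Ni .$$
The two values of $\mathbb E\binom Ni$ differ by $\lambda\tilde G^{(i)}(1)/i!$. Furthermore, $\binom xi/\binom Ki\le\theta^i$, and the absolute values of the coefficients of $(y-1)^i$ sum to $2^i$. The total variation distance is thus at most $\lambda\|\tilde G\|\in o(1/n)$. □

### 5.3. The Cost

We now give the two profiles to the two shelves and hide a single bit from the algorithm, namely which shelf received which profile.

**Theorem 13.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$ and all $m\ge\ln^2n$, there are two distributions $D_0,D_1$ with $\mathcal E(D_i)\ge m/5$ on which every online algorithm $A$ satisfies*
$$\max_iR(A,D_i)\ge c\,nm\,\frac{\ln\ln n}{\ln n}.$$

*Proof.* Let $K=\lfloor m/2\rfloor\ge\ell^2/3$. If $m$ is odd, we let nobody like the last book. An algorithm for $m$ books then yields one for $2K$ books with the same cost: replace each query to the last book by any other query, and treat the answer as a rejection. We may therefore work with $2K$ books.

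Take the profiles of Lemma 12. In $D_0$, the left shelf has profile $\nu_0$ and the right shelf has profile $\nu_1$. In $D_1$, they are exchanged. By Lemma 11, $\mathcal E(D_i)\ge(K+1)/2.1\ge m/5$.

We apply Lemma 6 with $t=\theta K/8$ and $s=\lfloor t/2\rfloor\in\Theta(K\ln\ell/\ell)$. Since $\theta K\ge\ell\ln\ell/400$, a Chernoff bound gives
$$\mathbb P(Z>\theta K)\le(e/8)^{\theta K}\in o(1/n).$$
The shelves are independent, so Lemma 12(ii) shows that $\delta_j\in o(1/n)$ uniformly for $j\le\theta K$. This proves condition (a).

Any sequence of $s$ books has at least $s/2$ books on one shelf, and that shelf has profile $\nu_1$ in one of the two distributions. For large $n$, we have $1\le s\le K/4$, and Lemma 12(i) gives $\Gamma\ge cK/\sqrt\ell\ge s/20$. By Lemma 11, condition (b) holds with $\kappa=s/40$.

Finally, $\mathbb P(Z\ge s)\ge1-4/t\ge1/2$ by Chebyshev's inequality. Lemma 6 gives a regret of at least $ns/320\in\Omega(nm\ln\ell/\ell)$. □

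**Corollary 14.** *For $m\ge\ln^2n$, every online algorithm has quasi-competitive ratio $1+\Omega(\ln\ln n/\ln n)$. If also $m\le n^{1-\gamma}$ for a constant $\gamma>0$, then*
$$R(n,m)\in\Theta\Big(nm\,\frac{\ln\ln n}{\ln n}\Big),$$
*and the optimal ratio over the distributions with $\mathcal E(D)\ge m/5$ is $1+\Theta(\ln\ln n/\ln n)$.*

*Proof.* The ratio on $D$ is $1+R(A,D)/(n\mathcal E(D))$, and $\mathcal E(D)\le m$. The claims follow from Theorems 10 and 13. □

## 6. Conclusion

We asked how close an online recommendation algorithm can come to the quasi-offline cost when customers outnumber books. For $\ln^2n\le m\le n^{1-\gamma}$, the optimal regret is $\Theta(nm\ln\ln n/\ln n)$, which is within a logarithmic factor of the cost of reading the whole matrix. For fixed $m\ge5$, it is $\Theta(n^{1-1/(m-1)})$. In particular, no algorithm has regret $\mathrm{poly}(m)\cdot n^{1-\delta}$ for a constant $\delta>0$.

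The transition occurs at about $\ln^2n$ books. The optimal regret per customer tends to zero for $5\le m\in o(\ln^2n/(\ln\ln n)^3)$, and it tends to infinity for $m\ge\ln^2n$.

For many books, our bound on the ratio is tight on the distributions with $\mathcal E(D)\ge m/5$. Distributions with a smaller quasi-offline cost can force a larger ratio, and we have not determined the worst case over all of them.
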